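# A Hölderian principle for fictitious play in potential games

Claude

*Autonomous unpublished manuscript*

## Abstract

Harris conjectured in 1998 that each continuous-time fictitious play of a finite weighted potential game converges at rate $1/t$, both in payoffs and in strategies. This was known for almost every game and almost every initial belief. We settle the conjecture for all games and all plays. Its payoff part is true: after a finite time, every action still in use remains a best response forever. Its strategy part is true for two players and false for three. A polynomial rate always holds, but its exponent can be arbitrarily small. Our main tool is a Hölder inequality for tame functions whose hypothesis need only be checked along paths that the players can generate. We also obtain polynomial rates in discrete time.

## 1 Introduction

Fictitious play, due to Brown [4], is the basic model of learning in games: each player keeps choosing a best response to the empirical frequencies of the others. In continuous time it reads

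$$\frac{d}{dt}\big(t\,x(t)\big)\in \mathrm{BR}(x(t)),\qquad t\ge 1, \tag{1.1}$$

where $x(t)$ lists the frequencies player by player, and $\mathrm{BR}$ is the best response map against independent opponents. The time change $t=e^s$ turns (1.1) into the best response dynamics.

Convergence is classical for two families of games. The first consists of zero-sum games [15], for which Harris [6] proved a uniform rate $1/t$. The second consists of potential games, where all players in effect maximize the same function, see [12, 6, 1]. No uniform rate exists there, since a play may rest at an unstable equilibrium and leave it at any date. Harris [6] conjectured that *each given play* of a finite weighted potential game nevertheless converges at rate $1/t$, in payoff terms and in strategy terms. Writing $G$ for the Nash gap and $E$ for the set of equilibria, we state the two parts as

$$\textbf{(P)}\quad G(x(t))=O(1/t),\qquad\qquad \textbf{(S)}\quad \operatorname{dist}(x(t),E)=O(1/t).$$

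Earlier work proceeds by excluding degeneracy. Nondegenerate two-player games can be analyzed through the improvement principle of Monderer and Sela [11], see Berger [2]. The strongest result we know of is due to Swenson, Murray and Kar [17]. They prove the conjectured rate for almost every potential game and almost every initial condition, by showing that the play then converges to a pure equilibrium. This leaves out continua of equilibria, persistent ties and singular mixed equilibria, which symmetries readily produce.

**Hölder along playable arcs.** We draw Hölder estimates from tameness, as do Bolte, Glaudin, Pauwels and Serrurier [3]. In a semi-algebraic min-max or min-min problem, a best response that is merely continuous is automatically Hölderian. Its unknown constant and exponent can moreover be traded for a single integer $k$, which they find by diagonal backtracking. A qualitative property thus becomes a power law.

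In (1.1) the best response is set-valued, and the ratios we need to control are discontinuous. They do behave well along paths on which the cumulative use of each action is nondecreasing, because fictitious play increases the potential faster than any such path. We show that, near the end of the play, this one-sided information already forces a Hölder inequality. That inequality is what prevents the players from switching forever.

**Contributions.**

- Every fictitious play of a potential game settles in finite time on a set of actions that remain best responses. This proves **(P)** for any number of players and any way of breaking ties (Theorem 3.1). The result also covers population games with a semi-algebraic $C^1$ or analytic potential.
- **(S)** holds for all two-player potential games, and for all plays of regular games. In general it holds with $t^{-\nu}$ in place of $1/t$, for some $\nu>0$ (Theorem 3.2).
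- **(S)** fails in a $3\times2\times3$ game with identical interests. With three players and $O(k)$ actions, the distance to equilibrium can decay as slowly as $t^{-2^{-k}}$ (Theorem 4.1).
- In discrete time, the Nash gap after $n$ rounds is $O(\sqrt{\log n/n})$ in every finite weighted potential game (Theorem 4.2).

## 2 Best response dynamics *à la* Hölder

"Definable" refers throughout to the polynomially bounded o-minimal structure recalled in Appendix A. It contains the semi-algebraic functions, the real powers, and analytic functions restricted to compact boxes. Proofs are in Appendices B and C.

### 2.1 Framework: regrets, counts and tameness

Player $i\in\{1,\dots,N\}$ has a finite set of actions $A_i$. Let $A$ be the disjoint union of these sets and

$$X=\Big\{x\in\mathbb R_+^A:\ \sum_{a\in A_i}x_a=1\ \text{ for all } i\Big\}.$$

**Assumption 2.1 (Standing assumption).** The potential $U$ is $C^1$ and definable on an open neighborhood of $X$.

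The *regret* of an action $a\in A_i$ and the *Nash gap* are

$$r_a(x)=\max_{a'\in A_i}\partial_{a'}U(x)-\partial_aU(x)\ge0,\qquad G(x)=\sum_{a\in A}x_a\,r_a(x).$$

Set

$$\mathrm{BR}(x)=\{b\in X:\ b_ar_a(x)=0\text{ for all }a\},\qquad E=\{x\in X:\ G(x)=0\}.$$

A *fictitious play* is a locally absolutely continuous map $x\colon[1,+\infty[\to X$ satisfying (1.1) almost everywhere. Its *counts* $q_a(t)=t\,x_a(t)$ are nondecreasing.

In a finite weighted potential game, $U$ is affine in each player's mixed strategy. A unilateral deviation changes the payoff of player $i$ by $\gamma_i$ times the change in $U$, where $\gamma_i>0$. Assumption 2.1 then holds, $\mathrm{BR}$ is the usual best response map, and $E$ is the set of Nash equilibria. Player $i$ can gain at most $\gamma_iG(x)$ by deviating from $x$. More general potentials arise in population games [16].

**Proposition 2.2 (The potential along a path).** *Let $y$ be a path in $X$ and $q(t)=t\,y(t)$. Wherever $y$ is differentiable,*

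$$t\,\frac{d}{dt}U(y(t))=G(y(t))-\sum_{a\in A}\dot q_a(t)\,r_a(y(t)). \tag{2.1}$$

*Along a fictitious play, $U(x(\cdot))$ is $C^1$ and $t\,\frac{d}{dt}U(x(t))=G(x(t))$.*

### 2.2 A Hölder principle along playable arcs

Fix a fictitious play $x$ and let $\bar q_a=\lim_{t\to\infty}q_a(t)\in[0,+\infty]$. The play need not be definable, since an indifferent player may behave arbitrarily. Its graph does lie in the semi-algebraic set

$$Z=\{(t,y)\in[1,+\infty[\times X:\ t\,y_a\le\bar q_a\ \text{ for all }a\}.$$

With the convention $1/\infty=0$, define on $Z$

$$\mu_0=\frac1t,\qquad \mu_a=\frac1{1+t\,y_a}-\frac1{1+\bar q_a}\quad(a\in A),\qquad m=\max\Big\{\mu_0,\ \max_{a\in A}\mu_a\Big\}.$$

These functions take values in $[0,1]$, and $m(t,x(t))\to0$.

**Definition 2.3 (Playable arcs).** A *playable arc* is a definable $C^1$ map $t\mapsto(t,y(t))\in Z$, defined on $]t_0,t_1[$ with $t_1\le+\infty$, whose counts $t\,y_a(t)$ are all nondecreasing. Limits along the arc are taken as $t\uparrow t_1$. The arc is *terminal* if $m\to0$ along it, which forces $t_1=+\infty$.

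**Proposition 2.4 (Hölder principle).** *Let $W\subset Z$ and $\rho,\pi\colon W\to\,]0,1]$ be definable. Suppose that $\pi\to0$ along every playable arc in $W$ along which $\rho\to0$. Then there is an integer $k\ge1$ such that*

$$\pi^k\le k\,\rho\qquad\text{on } W\cap\{m\le1/k\}.$$

The usual Łojasiewicz inequality would require the hypothesis along all curves. Restricting it to playable arcs is essential here, since the sum in (2.1) has a sign on those arcs.

### 2.3 The residual gap and its reference curves

The Nash gap charges an action for its whole past, even if it will never be played again. We remove such charges by setting, on $Z$,

$$\xi_a(t,y)=\begin{cases}y_a&\text{if }\bar q_a=+\infty,\\ \bar q_a/t-y_a&\text{otherwise,}\end{cases}\qquad\qquad \Gamma(t,y)=\sum_{a\in A}\xi_a(t,y)\,r_a(y).$$

The *residual gap* $\Gamma$ is nonnegative, bounded, continuous and definable.

**Proposition 2.5 (Properties of $\Gamma$).** *Under Assumption 2.1:*

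1. *For each terminal arc there is $\kappa>0$ such that, for large $t$,*
$$t\,\frac{d}{dt}U(y(t))\le G(y(t))-\kappa\,\Gamma(t,y(t)).$$
2. *There are constants $C,t_*$ and definable $C^1$ functions $c_1<\dots<c_J$ on $]t_*,+\infty[$ such that*
$$\min_{j}|U(y)-c_j(t)|\le C\,\Gamma(t,y)\qquad\text{for all }(t,y)\in Z\text{ with }t>t_*.$$
*If $U$ is semi-algebraic, the $c_j$ can be taken semi-algebraic.*

The proof of item 2 selects a best point on each level set, a device taken from Kurdyka [8]. It also uses a bound on logarithmic derivatives that is familiar from preparation theorems [14]. We include a short proof of that bound.

**Rationale of the proof.** We want to show that $\Gamma$ vanishes along the play after a finite time. The value $U(x(t))$ eventually stays closest to one reference curve $c_j$. If it remained off that curve, the distance between them would have a growth exponent, in the spirit of the characteristic exponents of [9]. Propositions 2.4 and 2.5 exclude every possible exponent. The potential must therefore join the curve, and this forces $\Gamma=0$.

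## 3 Harris's conjecture for potential games

**Theorem 3.1 (Finite settling and the rate in payoffs).** *Under Assumption 2.1, let $x$ be any fictitious play. There are $T\ge1$ and $B\subset A$ with the following properties.*

1. *For all $t\ge T$,*
$$r_a(x(t))=0\quad\text{if }a\in B,\qquad\qquad q_a(t)=q_a(T)\quad\text{if }a\notin B.$$
2. *Property **(P)** holds. More precisely, for $t\ge T$,*
$$G(x(t))=\frac1t\sum_{a\notin B}q_a(T)\,r_a(x(t)).$$
*Moreover $U(x(t))$ converges at rate $O(1/t)$.*
3. *The functions $U(x(\cdot))$ and $G(x(\cdot))$ are definable on $[T,+\infty[$, and semi-algebraic if $U$ is. In particular $t\,G(x(t))$ has a finite limit.*

When $U$ is $C^2$, call $x^*\in E$ *regular* if two conditions hold: $r_a(x^*)>0$ whenever $x_a^*=0$, and the Hessian of $U$ at $x^*$ is nondegenerate on the directions of the smallest face of $X$ containing $x^*$.

**Theorem 3.2 (The rate in strategies).** *Under Assumption 2.1, let $x$ be any fictitious play.*

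1. *There is $\nu>0$, depending only on $U$ and $X$, such that $\operatorname{dist}(x(t),E)=O(t^{-\nu})$.*
2. *If $U$ is a polynomial of degree at most two, then **(S)** holds. This covers all finite two-player weighted potential games.*
3. *If $U$ is $C^2$ and a regular equilibrium $x^*$ is a cluster point of the play, then $\|x(t)-x^*\|=O(1/t)$.*

We add three observations.

— The rate $1/t$ cannot be improved. A strictly dominated action with positive initial frequency keeps a frequency of exactly that order.

— Almost every finite potential game has only regular equilibria [18]. For these games, item 3 extends the rate of [17] from almost every initial condition to every play.

— The time $T$ and the constants depend on the play, as they must.

**Remark 3.3 (Smoothness cannot replace tameness).** Take one population with two actions, and let $s$ be the frequency of the first. Choose a $C^\infty$ potential $U(s)$ with $U'\ge0$, such that $U'$ vanishes exactly on an increasing sequence $s_l\to1$ and at $1$. A play can rest at $s_l$ for as long as it likes before moving to $s_{l+1}$. On the way, $G=(1-s)U'(s)$ reaches a positive value that does not depend on the departure date. Hence **(P)** fails, as does any other prescribed rate.

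## 4 A slow play, and discrete time

### 4.1 Three players with a Hölderian response

Fix $k\ge1$ and put $\theta=1/(4k)$. The three players have action sets $\{0,\dots,k+1\}$, $\{0,\dots,k\}$ and $\{0,\dots,2k\}$, and mixed strategies $x^1,x^2,x^3$. Write

$$\alpha_j=x^1_j-\theta,\quad \beta_j=x^2_j-\theta\quad(1\le j\le k),\qquad \alpha_{k+1}=x^1_{k+1},\qquad \lambda_j=x^3_j-\theta\quad(1\le j\le2k),$$

and give all three players the payoff

$$U=\sum_{j=1}^k\Big[\lambda_j(\alpha_j-\beta_j)+\lambda_{k+j}(\alpha_{j+1}-\alpha_j\beta_j)\Big]-2\alpha_{k+1}. \tag{4.1}$$

This function is affine in each mixed strategy, so it is the mixed extension of a finite game with identical interests.

**Theorem 4.1 (Failure of (S)).** *The game (4.1) has a convergent fictitious play such that*

$$\operatorname{dist}(x(t),E)\ge\theta\,t^{-2^{-k}}\qquad\text{for all }t\ge1.$$

For $k=1$ the game has size $3\times2\times3$ and the rate is $t^{-1/2}$. A dominated action fades like $1/t$, and the mixture that keeps the third player indifferent depends on its frequency through $k$ nested square roots. This dependence is Hölderian but not Lipschitz, like the best responses considered in [3].

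The play uses persistent ties. Every counterexample must do so: if $B$ contains a single action of each player, Theorem 3.1 gives **(S)** at once.

### 4.2 Discrete-time fictitious play

Consider now

$$x_{n+1}=x_n+\frac{b_n-x_n}{n+1},\qquad b_n\in\mathrm{BR}(x_n),\qquad n\ge1. \tag{4.2}$$

The argument of Monderer and Shapley [12] gives $\sum_nG(x_n)/n<\infty$, hence a logarithmic rate for the best iterate. To our knowledge, no polynomial rate was available for all potential games.

**Theorem 4.2 (Polynomial rates in discrete time).** *In a finite weighted potential game, every sequence (4.2) with $x_1\in X$ satisfies*

$$\frac1n\sum_{l=n}^{2n}G(x_l)=O\Big(\frac{\log n}{n}\Big),\qquad G(x_n)=O\Big(\sqrt{\frac{\log n}{n}}\Big),\qquad \operatorname{dist}(x_n,E)=O(n^{-\nu}),$$

*where $\nu>0$ depends only on the game.*

These bounds are asymptotic, so they are compatible with the exponentially long transients constructed in [13]. We do not know whether $G(x_n)=O(1/n)$ always holds.

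## A Extra material

A set or function is *definable* if it is described by a first-order formula with real parameters, built from polynomials, restricted analytic functions and the powers $t\mapsto t^p$, $p\in\mathbb R$. This structure is o-minimal and polynomially bounded [10]. We use the following standard facts, see [5, Section 4]. They also hold with "semi-algebraic" in place of "definable".

**(F1) Monotonicity, choice and cells.** A definable function of one variable is piecewise $C^1$, and constant or strictly monotone on each of finitely many pieces. A definable family of nonempty sets has a definable selection. Given finitely many definable sets and functions in the plane, there is a finite cylindrical decomposition into $C^2$ cells, compatible with the sets, on which the functions are $C^2$.

**(F2) Curve selection.** If $\Phi\colon W\to\mathbb R^l$ is definable and $\zeta\in\overline{\Phi(W)}$, there is a definable $C^1$ curve $z\colon\,]0,1[\to W$ with $\Phi(z(\sigma))\to\zeta$ as $\sigma\to0$.

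**(F3) Growth.** If $f$ is definable and positive near $+\infty$, then $f(t)\sim Ct^p$ and $t\dot f(t)/f(t)\to p$, for some $C>0$ and $p\in\mathbb R$. If $f$ is definable and bounded near $+\infty$, then $t\dot f(t)\to0$.

**(F4) Łojasiewicz inequality.** Let $\rho,\pi$ be nonnegative, continuous and definable on a compact set, with $\pi=0$ wherever $\rho=0$. Then $\pi\le C\rho^\nu$ for some $C,\nu>0$. If moreover $\pi\le1$, then $\pi^k\le k\rho$ for every large integer $k$.

We also use Hoffman's bound [7]: the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining linear constraints.

## B Proofs

**Proof of Proposition 2.2.** If $v\in\mathbb R^A$ sums to zero on each $A_i$, then $\langle\nabla U(y),v\rangle=-\sum_ar_a(y)v_a$. Taking $v=t\dot y=\dot q-y$ gives (2.1). Along a fictitious play the sum in (2.1) vanishes almost everywhere. Since $G(x(\cdot))$ is continuous, the last claim follows. ∎

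**Proof of Proposition 2.4.** Let $\mu=(\mu_0,(\mu_a)_{a\in A})$ and $\Phi=(\mu,\rho,\pi)$. The set $K=\overline{\Phi(W)}$ is compact and definable, and we keep the names $\mu,\rho,\pi$ for its coordinates. Put $K'=K\cap\{\rho=0,\ \pi>0\}$. We claim that $K'$ does not meet $\{\|\mu\|_\infty\le\varepsilon\}$ for some $\varepsilon>0$.

Suppose otherwise. By (F2) there is a continuous definable curve $\zeta(\sigma)\in K'$ whose $\mu$-coordinates tend to $0$ as $\sigma\to0$. After shrinking its interval, each of these coordinates is either identically zero or strictly increasing. Fix $\sigma_0$ in the interval, let $\mu^*$ be the $\mu$-part of $\zeta(\sigma_0)$, and set

$$W_0=\{z\in W:\ \mu_0(z)>\mu_0^*,\ \ \mu_a(z)\ge\mu_a^*\ \text{ for all }a\in A\}.$$

Let $\sigma>\sigma_0$. Every $z\in W$ with $\Phi(z)$ close enough to $\zeta(\sigma)$ belongs to $W_0$. For an increasing coordinate, this is because the required inequality is strict at $\zeta(\sigma)$. For a coordinate that vanishes identically, it is because $\mu_0>0$ and $\mu_a\ge0$ on $Z$. Thus $\zeta(\sigma)\in\overline{\Phi(W_0)}$, and letting $\sigma\downarrow\sigma_0$ gives $\zeta(\sigma_0)\in\overline{\Phi(W_0)}$.

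By (F2) again, there is a definable curve in $W_0$ along which $\Phi\to\zeta(\sigma_0)$. On it, $1/t$ tends to its limit strictly from above. So $t$ is eventually strictly increasing and can serve as the parameter. Each $\mu_a$ tends to its limit from above, hence is eventually nonincreasing. The end of this curve is therefore a playable arc along which $\rho\to0$ while $\pi$ has a positive limit. This contradicts the hypothesis and proves the claim.

Now apply (F4) on $K\cap\{\|\mu\|_\infty\le\varepsilon\}$, and take $k\ge1/\varepsilon$ large enough. ∎

**Proof of Proposition 2.5, item 1.** Let $q=ty$ be the counts of a terminal arc, so that $q_a\to\bar q_a$.

If $\bar q_a=+\infty$, then (F3) gives $t\dot q_a/q_a\to p_a>0$, that is, $\dot q_a/\xi_a\to p_a$.

If $\bar q_a<+\infty$, then $t\xi_a=\bar q_a-q_a$ tends to $0$. Either it vanishes for large $t$, or (F3) again gives $\dot q_a/\xi_a\to p_a>0$.

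Hence there is $\kappa>0$ with $\dot q_a\ge\kappa\xi_a$ for all $a$ and all large $t$. Insert this in (2.1). ∎

**Proof of Proposition 2.5, item 2.** Let $P=\{(t,U(y)):(t,y)\in Z\}$. For $(t,u)\in P$, select definably a minimizer $y(t,u)$ of $\Gamma(t,\cdot)$ on the compact set $\{y:(t,y)\in Z,\ U(y)=u\}$. Abbreviate $\xi_a(t,y(t,u))$ to $\xi_a(t,u)$.

Applying (F1) and refining, we decompose the plane so that on each open cell contained in $P$ the map $y$ is $C^2$ and, for each $a$, one of the following holds:

- $\xi_a\equiv0$;
- $\xi_a>0$, and $g_a=\partial_u\xi_a/\xi_a$ and $\partial_ug_a$ each have a constant sign, possibly zero.

Over the last interval $]t_*,+\infty[$ of the decomposition, the cells are the graphs of functions $c_1<\dots<c_J$ and the bands they delimit. Since $U$ is bounded on $X$, only bounded bands can lie in $P$. Put $D(t,u)=\min_j|u-c_j(t)|$. There is nothing to prove on the graphs, so fix a band contained in $P$.

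We first show that $D|g_a|$ is bounded on the band whenever $\xi_a>0$ there. Let $R(t,u)$ be the ratio of the larger to the smaller of the two numbers $\xi_a(t,u\pm D/2)$. The function $g_a$ has constant sign and $|g_a|$ is monotone in $u$. Thus $|g_a|\ge|g_a(t,u)|$ on one half of the segment $[u-D/2,u+D/2]$, and integration gives

$$R(t,u)\ge\exp\big(D\,|g_a(t,u)|/2\big).$$

If $D|g_a|$ were unbounded, the function $M\mapsto\inf\{R:\ D|g_a|\ge M\}$ would be finite, definable and at least $e^{M/2}$. This contradicts (F3). Hence $|\partial_u\xi_a|\le C\xi_a/D$ for every $a$.

Differentiate $U(y(t,u))=u$ with respect to $u$. Since $|\partial_uy_a|=|\partial_u\xi_a|$, we obtain

$$1=-\sum_ar_a\,\partial_uy_a\le\frac CD\sum_ar_a\,\xi_a=\frac CD\,\Gamma(t,y(t,u)).$$

By minimality, $D\le C\,\Gamma(t,y)$ for every $(t,y)\in Z$ with $U(y)=u$. There are finitely many bands, so one constant serves for all. If $U$ is semi-algebraic, the whole construction can be carried out semi-algebraically. ∎

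**Proof of Theorem 3.1.** Given a definable $C^1$ function $c$ on $]t_*,+\infty[$, define on $Z\cap\{t>t_*\}$

$$d(t,y)=U(y)-c(t),\qquad v(t,y)=G(y)-t\,\dot c(t).$$

By Propositions 2.2 and 2.5,

$$\begin{aligned}
t\dot d&=v&&\text{along the play},\\
t\dot d&\le v&&\text{along playable arcs},\\
t\dot d&\le v-\kappa\Gamma&&\text{eventually along a terminal arc},
\end{aligned}\tag{B.1}$$

where $\kappa>0$ depends on the arc.

*Step 1: for any such $c$, the sign of $d$ along the play is eventually constant.*

On a terminal arc contained in $\{d\ne0\}$ we have $v/|d|\ge t\dot d/|d|$, and the right side has a finite limit by (F3). So $v/|d|$ cannot tend to $-\infty$ on such an arc. By Lemma C.1 there is $M>0$ such that, along the play,

$$t\dot d\ge-M|d|\qquad\text{at all large times where }d\ne0. \tag{B.2}$$

For large times, $t^Md$ is therefore nondecreasing while $d>0$, so a positive $d$ stays positive. Likewise $t^{-M}|d|$ is nonincreasing while $d<0$, so $d$ cannot become negative after being zero. The sign of $d$, valued in $\{-1,0,1\}$, is thus eventually nondecreasing, hence eventually constant.

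*Step 2: choice of the reference curve.*

Apply Step 1 to the functions $c_j$ and $(c_j+c_{j+1})/2$. It follows that one of the $c_j$ is nearest to $U(x(t))$ for all large $t$. Take it as $c$ from now on. By Proposition 2.5, the play eventually satisfies $|d|\le C\Gamma$, with $d$ of constant sign.

*Step 3: this sign is zero.*

Suppose that it is $s\in\{-1,1\}$. The play then eventually lies in

$$W=\{(t,y)\in Z:\ t>t_*,\ \ 0<s\,d\le C\Gamma\}.$$

On $W$ put $h=|d|^s$ and $w=v/|d|$. Since $t\dot h/h=t\dot d/|d|$, the relations (B.1) give

$$\begin{aligned}
t\dot h/h&=w&&\text{along the play},\\
t\dot h/h&\le w&&\text{along playable arcs in }W,\\
t\dot h/h&\le w-\kappa/C&&\text{eventually along a terminal arc in }W.
\end{aligned}\tag{B.3}$$

Let $p=\limsup_{t\to\infty}\log h/\log t$, computed along the play. By (B.2), $p\ge-M$. When $p$ is finite, introduce the definable functions

$$f=t^{-p}h,\qquad\omega=w-p.$$

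Then (B.3) holds with $(f,\omega)$ in place of $(h,w)$, and along the play

$$\limsup_{t\to\infty}\frac{\log f}{\log t}=0. \tag{B.4}$$

There are three cases.

*(a) $p$ is finite and $f\not\to0$ along the play.* Choose $\delta>0$ such that $f\ge\delta$ at arbitrarily late times. On a terminal arc in $W\cap\{f\ge\delta\}$, (F3) gives $\lim t\dot f/f\ge0$, so $\lim\omega>0$ by (B.3). By Lemma C.1 there is $\eta>0$ such that the play satisfies $\omega\ge\eta$ at all large times where $f\ge\delta$.

Starting from one such time $t_0$, the function $f$ keeps increasing and $f\ge\delta(t/t_0)^\eta$. This contradicts (B.4).

*(b) $p$ is finite and $f\to0$ along the play.* We use Proposition 2.4 on $W\cap\{f\le1,\ \omega<0\}$, with

$$\rho=1/t,\qquad\pi=\min\{1,-f\omega\}.$$

On a playable arc in this set with $t\to\infty$ we have $0>f\omega\ge t\dot f$. Since $f$ is bounded, $t\dot f\to0$, so $\pi\to0$ as required.

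We obtain an integer $k$ such that the play satisfies

$$t\dot f=f\omega\ge-(k/t)^{1/k}$$

for large $t$. The inequality is trivial at times where $\omega\ge0$. Integrating from $t$ to $+\infty$ and using $f\to0$ gives $f=O(t^{-1/k})$. This contradicts (B.4).

*(c) $p=+\infty$.* Since $|d|\le C\Gamma$ is bounded, we must have $s=-1$ and $h=1/|d|$. We use Proposition 2.4 on $W$, with

$$\rho=\min\{1,|d|\},\qquad\pi=\frac1{t\max\{1,w\}}.$$

Consider a playable arc in $W$ along which $d\to0$. If $t_1=+\infty$, then $\pi\to0$. If $t_1<+\infty$, then $\log h$ tends to $+\infty$ in finite time, so $w\ge t\dot h/h$ is unbounded above near $t_1$. Being definable, $w$ tends to $+\infty$, and again $\pi\to0$.

We obtain $k$ such that $\pi^k\le k/h$ at large times along the play. Since $k^{1/k}\le2$, this gives

$$\max\{1,w\}\ge\frac{h^{1/k}}{2t}.$$

If in addition $h\ge t^{3k}$ and $t$ is large, then $h^{1/(2k)}\ge t^{3/2}>\max\{2t,3k\}$. Therefore

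$$w\ge h^{1/(2k)}>3k.$$

Because $p=+\infty$, the inequality $h\ge t^{3k}$ holds at arbitrarily late times. It then persists, since $w>3k$ makes $t^{-3k}h$ increase. Consequently

$$\frac{d}{dt}\,h^{-1/(2k)}\le-\frac1{2kt}$$

for all large $t$, which is impossible for a positive function.

*Step 4: conclusion.*

We have shown that $d=0$, and hence $v=0$, along the play for large $t$. By (B.1), the set $\{d=0,\ v=0,\ \Gamma>0\}$ contains no terminal arc. Lemma C.1 then gives $\Gamma(t,x(t))=0$ for large $t$.

Let $B$ be the set of actions whose count is not eventually constant. For $a\in B$ we have $\xi_a(t,x(t))>0$ for large $t$, whether $\bar q_a$ is finite or not. Hence $r_a(x(t))=0$ for large $t$, which proves item 1.

The formula for $G$ in item 2 follows from item 1, and the regrets are bounded on $X$. Integrating $\frac{d}{dt}U=G/t$ gives the rate for $U$.

Finally, after increasing $T$, we have $U(x(t))=c(t)$ and $G(x(t))=t\dot c(t)$ on $[T,+\infty[$. A bounded definable function has a limit, so item 3 follows. ∎

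**Proof of Theorem 3.2.** With $B$ as in Theorem 3.1, set

$$\Phi_B(y)=\sum_{a\in B}r_a(y)+\sum_{a\notin B}y_a,\qquad E_B=\{y\in X:\ \Phi_B(y)=0\}\subset E.$$

Then $\Phi_B(x(t))=O(1/t)$. In particular $E_B$ contains all cluster points of the play, so it is nonempty.

1. By (F4), $\operatorname{dist}(\cdot,E_B)\le C\,\Phi_B^\nu$ on $X$. There are finitely many sets $B$, so $\nu$ can be chosen independently of the play.

2. Here $\nabla U$ is affine. The set $E_B$ is cut out of $X$ by the linear inequalities $y_a\le0$ for $a\notin B$, and $\partial_{a'}U(y)\le\partial_aU(y)$ for $a\in B\cap A_i$ and $a'\in A_i$. Each is violated by at most $\Phi_B(y)$, so Hoffman's bound applies.

3. Since $x^*\in E_B$, its support lies in $B$. Regularity gives the reverse inclusion. Let $\Pi$ be the orthogonal projection onto the directions of the face with support $B$, and put
$$\Psi(y)=\big((y_a)_{a\notin B},\ \Pi\nabla U(y)\big).$$
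Then $\Psi(x^*)=0$, and $D\Psi(x^*)$ is injective on the directions of $X$ by regularity. So $\|y-x^*\|\le C\|\Psi(y)\|$ for all $y\in X$ in some closed ball centered at $x^*$. By Theorem 3.1, $\Psi(x(t))=O(1/t)$. For large $t$ the play therefore cannot meet the boundary of this ball. It visits the ball at arbitrarily late times, so it eventually stays inside, and the estimate follows. ∎

**Proof of Theorem 4.1.** Let $\tau(t)=\theta\,t^{-2^{-k}}\le\theta$. Define a path by

$$\lambda_j=0\ \ (j\le2k),\qquad \alpha_j=\tau^{2^{j-1}}\ \ (j\le k+1),\qquad \beta_j=\alpha_j\ \ (j\le k),$$

with each player's action $0$ receiving the remaining mass. This path lies in $X$ and converges.

Along it, $\lambda=0$, $\alpha_j=\beta_j$ and $\alpha_{j+1}=\alpha_j\beta_j$. All partial derivatives of (4.1) therefore vanish, except the one in $x^1_{k+1}$, which equals $-2$. Every action other than action $k+1$ of player 1 is thus a best response.

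We now check the counts.

- The count $t\alpha_{k+1}=\theta^{2^k}$ of the exceptional action is constant.
- For $1\le j\le k$, the counts of action $j$ of players 1 and 2 have derivative $\theta+(1-2^{j-1-k})\alpha_j\in[\theta,2\theta]$.
- For each of these two players the derivatives just listed sum to at most $1/2$, so the count of action $0$ increases as well.
- The strategy of player 3 is constant.

The path is therefore a fictitious play.

Suppose that some $x^*\in E$ satisfies $\|x^*-x(t)\|<\tau(t)$. Since $\tau\le\theta$, player 3 is fully mixed at $x^*$. Indifference with action $0$ gives $\alpha_j^*=\beta_j^*$ and $\alpha_{j+1}^*=(\alpha_j^*)^2$ for $1\le j\le k$.

On $X$ we have $\partial U/\partial x^1_{k+1}=\lambda_{2k}-2<0=\partial U/\partial x^1_0$. Hence $\alpha_{k+1}^*=0$, and so $\alpha_1^*=0$. This gives $\|x^*-x(t)\|\ge\alpha_1(t)=\tau(t)$, a contradiction. ∎

**Proof of Theorem 4.2.** Write $G_n=G(x_n)$. Since $U$ is a polynomial, there is $L>0$ such that

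$$U(x_{n+1})\ge U(x_n)+\frac{G_n}{n+1}-\frac{L}{n(n+1)}.$$

So $U(x_n)-L/n$ is nondecreasing and has a finite limit $u$. The sequence $e_n=u-U(x_n)+L/n$ decreases to $0$, and

$$e_n-e_{n+1}\ge\frac{G_n}{n+1}. \tag{B.5}$$

Lemma C.2 gives $G_n\ge e_n-L/n-Ce_n^{1+\eta}$. This inequality is trivial when $e_n\le L/n$. With $H_n=ne_n$, we deduce from (B.5) that

$$H_{n+1}\le\Big(1+\frac{Ce_n^\eta}{n}\Big)H_n+\frac Ln. \tag{B.6}$$

Eventually $Ce_n^\eta\le1/2$, and then $H_{n+1}+2L\le(1+\frac1{2n})(H_n+2L)$. Hence $e_n=O(n^{-1/2})$, so the product of the factors $1+Ce_n^\eta/n$ converges. Returning to (B.6), we obtain $H_n=O(\log n)$. By (B.5),

$$\sum_{l\ge n}\frac{G_l}{l+1}\le e_n=O\Big(\frac{\log n}{n}\Big), \tag{B.7}$$

which gives the first estimate.

The function $G$ is Lipschitz on $X$. Choose $M>\max_XG$ such that $|G_{l+1}-G_l|\le M/(l+1)$ for all $l$. For the integers $l\in[n,\ n+nG_n/(2M)]$ we have $G_l\ge G_n/2$ and $l+1\le3n$. There are at least $nG_n/(2M)$ such integers, so (B.7) gives $G_n^2\le12Me_n$. This is the second estimate.

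The third follows from the second and from (F4), applied to $G$ and $\operatorname{dist}(\cdot,E)$. ∎

## C Lemmas

**Lemma C.1 (From sequences to terminal arcs).** *Let $W\subset Z$ and $\varphi\colon W\to\mathbb R$ be definable. Suppose that a sequence $z_l\in W$ satisfies $m(z_l)\to0$ and $\varphi(z_l)\to\varphi_\infty\in[-\infty,+\infty]$. Then $W$ contains a terminal arc along which $\varphi\to\varphi_\infty$.*

*Proof.* Apply (F2) to $\Phi=(m,\ \varphi/(1+|\varphi|))$. On the resulting curve $t\to\infty$, so by (F1) we may use $t$ as the parameter of its end. Each $\mu_a$ is nonnegative, eventually monotone, and tends to $0$. It is therefore eventually nonincreasing, which means that $t\,y_a(t)$ is nondecreasing. ∎

**Lemma C.2 (The gap dominates the missing potential).** *Under Assumption 2.1, let $u\in\mathbb R$ and $e=u-U$. There are $C,\eta>0$ such that*

$$G(y)\ge e(y)-C\,e(y)^{1+\eta}\qquad\text{for all }y\in X\text{ with }e(y)>0.$$

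*Proof.* Only the set $W=\{y\in X:\ G(y)<e(y)\}$ matters. On it put $\pi=1-G/e\in\,]0,1]$, and let $K$ be the closure of the image of $W$ under $(e,\pi)$.

Suppose that $(0,\pi_0)\in K$ with $\pi_0>0$. By (F2) there is a definable curve $y$ in $W$ along which $e\to0$ and $\pi\to\pi_0$. Parametrize its end by $t=1/e$ and let $q=ty$. Then $t\frac{d}{dt}U(y(t))=1/t=e$, so (2.1) gives

$$\sum_a t\,\dot q_a\,r_a(y)=t\,(G-e)=-\pi\longrightarrow-\pi_0.$$

Each $q_a$ is eventually nondecreasing or else bounded, and in the second case $t\dot q_a\to0$ by (F3). The regrets are nonnegative and bounded, so the left side has a nonnegative lower limit. This is a contradiction.

Thus $\pi$ vanishes on $K\cap\{e=0\}$, and (F4) gives $\pi\le Ce^\eta$ on $W$. ∎
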